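# Optimal Worst-Case Rates of Variable Scaling Douglas–Peaceman–Rachford–Varga Methods for a Monotone Lipschitz and a Strongly Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Douglas–Peaceman–Rachford–Varga methods for $0\in A(x)+B(x)$ are studied with scaling and relaxation parameters that may change arbitrarily. The operator $B$ is maximal monotone with modulus $\beta\ge0$. The map $A$ ranges over a class of monotone Lipschitz maps given by convex two-point conditions, and the two monotonicity moduli have a positive sum. For each nontrivial class of this kind, we construct one nonsymmetric linear problem in the plane on which no step, whatever its parameters, beats the rate that the best constant parameters guarantee for the whole class. For monotone $L$-Lipschitz maps $A$ and $\beta>0$, this optimal rate is $1-\beta/(L+\sqrt{2\beta L}+\beta)$. The optimal rate and parameters are also found in closed form for cocoercive $A$.

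*Key words:* Operator splitting, monotone operator, variable scaling parameter, lower bound, convergence rate

*MSC:* 65K05, 47H05, 47J25, 90C47

---

## 1. Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$. We are concerned with the speed at which the inclusion

$$0\in A(x)+B(x) \tag{1}$$

can be solved by the Douglas–Peaceman–Rachford–Varga (DPRV) methods. Given $(x^k,a^k)\in\operatorname{graph}A$, a scaling parameter $\mu_k>0$ and a relaxation parameter $\gamma_k$, such a method computes $(y^k,b^k)\in\operatorname{graph}B$ and $(x^{k+1},a^{k+1})\in\operatorname{graph}A$ from

$$y^k+\mu_kb^k=x^k-\mu_ka^k, \tag{2}$$

$$x^{k+1}+\mu_ka^{k+1}=x^k+\mu_ka^k-\gamma_k(x^k-y^k). \tag{3}$$

The values $\gamma_k=1$ and $\gamma_k=2$ give the Douglas–Rachford and Peaceman–Rachford methods analyzed by Lions and Mercier [9].

For commuting symmetric positive definite matrices, varying $\mu_k$ is a classical means of acceleration [16, Chapter 7]. He et al. [8] used variable scaling for variational inequalities, and Dong and Fischer [6] extended it to (1); see [1, 10] for later convergence results. Theorem 2 in [6] gives a linear rate estimate if $A$ is $\alpha$-monotone and Lipschitz continuous with modulus $L$, $B$ is $\beta$-monotone, and $\alpha+\beta>0$. In particular, it covers the case $\alpha=0$, in which Lipschitz continuity and strong monotonicity belong to different operators.

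For constant parameters, further estimates are due to Giselsson [7], Moursi and Vandenberghe [11], and Dao and Phan [5]. The work closest to ours is by Ryu et al. [14]. They found the tight one-step contraction factor for each fixed $\mu>0$ and $\gamma\in(0,2)$ when one operator is strongly monotone and the other is cocoercive, or monotone and Lipschitz. They also gave a numerical procedure for selecting the parameters. However, an example that is worst for one pair $(\mu,\gamma)$ may be easy for another. These results therefore leave open how much can be gained by changing the parameters during the iteration.

We determine this gain under the assumptions of [6, Theorem 2], and for every class of maps $A$ given by convex two-point conditions in the sense of Definitions 2 and 3. In the worst case it is zero. Each class has a rate $\varrho$ which is guaranteed by a unique pair of constant parameters. It also contains a problem in $\mathbb R^2$, with solution $x^*$, for which

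$$\|x^{k+1}-x^*\|\ge\varrho\,\|x^k-x^*\|\qquad\text{for all }\mu_k>0,\ \gamma_k\in\mathbb R .$$

This problem is fixed before the parameters are chosen. The bound thus applies to adaptive and random rules, and even to rules that know the solution. For $\alpha=0<\beta$ the optimal values are

$$\mu^*=\frac1{L+\sqrt{2\beta L}},\qquad \gamma^*=1+\mu^*L,\qquad \varrho=\frac1{1+\mu^*\beta}. \tag{4}$$

The lower bound concerns the iterates of (2)–(3). Its operators are not symmetric, and we make no such claim for the subclass of subdifferentials.

Sections 2 and 3 reduce one step of the method to functions of a complex variable. The general result is proved in Section 4. In Section 5 we derive (4) and its counterpart for cocoercive maps.

## 2. Preliminaries

This section fixes the problem classes and collects the facts on scalar functions that we need. We identify $\mathbb R^2$ with $\mathbb C$, and $\arg$ denotes the principal argument.

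**Definition 1.** For $\beta\ge0$, an operator $T:H\rightrightarrows H$ is *$\beta$-monotone* if $\langle x-x',\xi-\xi'\rangle\ge\beta\|x-x'\|^2$ whenever $\xi\in T(x)$ and $\xi'\in T(x')$.

**Definition 2.** Let $K$ be a nonempty compact convex subset of $\{(p,q)\in\mathbb R^2\mid p\ge0,\ q\ge p^2\}$. A map $A:H\to H$ is *of type $K$* if

$$\left(\frac{\langle x-x',A(x)-A(x')\rangle}{\|x-x'\|^2},\ \frac{\|A(x)-A(x')\|^2}{\|x-x'\|^2}\right)\in K\qquad\text{for all }x\ne x'.$$

We associate with $K$ the set

$$\Omega:=\{z\in\mathbb C\mid\operatorname{Im}z\ge0,\ (\operatorname{Re}z,|z|^2)\in K\}.$$

The map $z\mapsto(\operatorname{Re}z,|z|^2)$ is a homeomorphism of $\Omega$ onto $K$. Describing pairs of points by complex numbers in this way is the idea of the scaled relative graph [13]. Convexity in coordinates like those of $K$ is exploited in [12, 14]. Our main examples are

$$K_{\alpha,L}:=\{(p,q)\mid p\ge\alpha,\ p^2\le q\le L^2\},\qquad K_L:=\{(p,q)\mid p^2\le q\le Lp\}. \tag{5}$$

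The first describes the $\alpha$-monotone $L$-Lipschitz maps, the second the $1/L$-cocoercive maps. Combining such assumptions corresponds to intersecting the sets.

**Definition 3.** A pair $(K,\beta)$ with $\beta\ge0$ is *admissible* if $p+\beta>0$ for all $(p,q)\in K$ and $\Omega\not\subset\mathbb R$. A *$(K,\beta)$-problem* is an inclusion (1) in which $A$ is of type $K$ and $B$ is maximal monotone and $\beta$-monotone.

The condition $\Omega\not\subset\mathbb R$ excludes only the sets $K=\{(p,p^2)\}$, for which $A-pI$ is constant. For an admissible pair, $A+B$ is maximal monotone and strongly monotone, so that (1) has exactly one solution $x^*$, see [2].

We will use Sion's minimax theorem [15] in the following form.

**Lemma 1.** *Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. If $f:X\times Y\to\mathbb R$ is continuous, quasi-concave in the first variable and quasi-convex in the second, then $\max_X\inf_Yf=\inf_Y\max_Xf$.*

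Now fix $\beta\ge0$ and put $Z:=\{p+is\mid p,s\ge0,\ p+\beta>0\}$. For $z=p+is\in Z$ and $\nu>0$, which will stand for $1/\mu$, we always write

$$n:=\nu+\beta,\qquad\sigma:=p+\beta .$$

Then

$$|\nu-z|^2=(n-\sigma)^2+s^2,\qquad|\nu+2\beta+z|^2=|\nu-z|^2+4n\sigma. \tag{6}$$

We define two angles in $[0,\pi/2)$ and their sum by

$$\varphi:=\arg(\nu+z)-\arg(\nu+2\beta+z),\qquad\chi:=\arcsin\frac{|\nu-z|}{|\nu+2\beta+z|},\qquad\Theta(\nu,z):=\varphi+\chi. \tag{7}$$

For $c\in\mathbb R$ and $w\in\mathbb C$ with $\operatorname{Re}w\ge\beta$, let

$$F(\nu,c,z):=|1-cP|+|c|R,\qquad\text{where}\quad P:=\frac{\nu+2\beta+z}{\nu+z},\quad R:=\frac{|\nu-z|}{|\nu+z|}, \tag{8}$$

$$\psi(\nu,z,w):=\frac{\nu(z+w)}{(\nu+z)(\nu+w)},\qquad\theta(\nu,z,w):=-\arg\psi(\nu,z,w). \tag{9}$$

**Lemma 2.** *For $\nu>0$ and $z\in Z$ the following assertions hold.*

(i) *$|\theta(\nu,z,w)|\le\Theta(\nu,z)<\pi/2$ whenever $\operatorname{Re}w\ge\beta$. For $t\in\mathbb R$,*

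$$\theta(\nu,z,\beta-it)=\arctan\frac s{\nu+p}-\arctan\frac tn+\arctan\frac{t-s}\sigma, \tag{10}$$

*and the supremum of (10) over $t$ is $\Theta(\nu,z)$.*

(ii) *The minimum of $F(\nu,\cdot,z)$ over $\mathbb R$ is $\sin\Theta(\nu,z)$. It is attained only at $\hat c:=\cos\Theta/(|P|\cos\chi)\in(0,1]$.*

(iii) *If $\beta=0$ then $\hat c=1$. If $\beta>0$ and $\nu>p$ then $\hat c<\nu/n$.*

*Proof.* (i) We have $P=|P|e^{-i\varphi}$ and $R=|P|\sin\chi$. Moreover, $\operatorname{Re}P\ge1\ge R$, where the first inequality is strict for $\beta>0$ and the second for $p>0$. So the closed disc with center $P$ and radius $R$ lies in the open right half-plane. The arguments of its points fill the interval $[-\varphi-\chi,-\varphi+\chi]$, whence $\Theta<\pi/2$. A direct calculation gives

$$\frac{2n}\nu\,\psi(\nu,z,w)=P+\frac{z-\nu}{\nu+z}\,\omega,\qquad\omega:=\frac{2n}{\nu+w}-1. \tag{11}$$

Here $|\omega|\le1$ for $\operatorname{Re}w\ge\beta$. If $w$ runs through the line $\operatorname{Re}w=\beta$, then $\omega$ runs through the unit circle without $-1$. This proves the bound and the formula for the supremum. The two sides of (10) agree modulo $2\pi$. Their absolute values are less than $\pi/2$ and $3\pi/2$, respectively, so they are equal.

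(ii) From

$$e^{i\Theta}(1-cP)=(\cos\Theta-c|P|\cos\chi)+i(\sin\Theta-cR)$$

we get $F\ge\sin\Theta-cR+|c|R\ge\sin\Theta$. Equality requires the real part to vanish, that is, $c=\hat c$. Conversely, $\hat c>0$ and $\sin\Theta-\hat cR=\sin\varphi/\cos\chi\ge0$, so equality holds at $\hat c$. Finally, $|P|\ge1$ and $\Theta\ge\chi$ give $\hat c\le1$.

(iii) If $\beta=0$ then $P=1$ and $\Theta=\chi$. Let $\beta>0$ and $\nu>p$. At $c=\nu/n$ we have $1-cP=\beta(z-\nu)/(n(\nu+z))\ne0$. Using $\nu+2\beta+z=(z-\nu)+2n$, we find at this point

$$\frac{\partial F}{\partial c}=\frac{|z-\nu|^2-\operatorname{Re}\big((\nu+2\beta+z)(\bar z-\nu)\big)}{|\nu+z||\nu-z|}=\frac{2n(\nu-p)}{|\nu+z||\nu-z|}>0 .$$

Since $F$ is convex in $c$, its minimizer is less than $\nu/n$. □

By Lemma 2, $\Theta(\cdot,z)$ is the upper envelope of the functions $\theta(\cdot,z,w)$. The next lemma is the key to the lower bound. It says that one of these functions stays above the minimum of the envelope on the whole half-line.

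**Lemma 3.** *Let $z=p+is\in Z$ with $s>0$. Then the function*

$$G(\nu):=\sqrt\sigma\,(n^2-\sigma^2-s^2)\,|\nu+z|^2-4\beta s(\nu+\sigma)\sqrt n\,|\nu-z| \tag{12}$$

*has exactly one positive zero $\nu_z$, and $\nu_z>p$. With $\nu=\nu_z$, put*

$$t_z:=\frac{ns+\sqrt{n\sigma}\,|\nu-z|}{\nu-p},\qquad w_z:=\beta-it_z. \tag{13}$$

*Then $t_z>s$, and the following assertions hold.*

(i) *Both $\Theta(\cdot,z)$ and $\theta(\cdot,z,w_z)$ decrease strictly on $(0,\nu_z]$ and increase strictly on $[\nu_z,\infty)$. They have the same positive value at $\nu_z$, and the second derivative of $\theta(\cdot,z,w_z)$ at $\nu_z$ is positive.*

(ii) *At $(\nu_z,z,w_z)$ we have $\partial\theta/\partial p<0$ and $\partial\theta/\partial s>0$.*

*Proof.* By (6), $\tan^2\chi=((n-\sigma)^2+s^2)/(4n\sigma)$. Differentiation yields

$$\frac{\partial\chi}{\partial\nu}=\frac{\sqrt\sigma\,(n^2-\sigma^2-s^2)}{\sqrt n\,|\nu-z|\,|\nu+2\beta+z|^2},\qquad\frac{\partial\varphi}{\partial\nu}=-\frac{4\beta s(\nu+\sigma)}{|\nu+z|^2|\nu+2\beta+z|^2}.$$

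Hence $\partial\Theta/\partial\nu$ has the sign of $G$. The function $G$ is continuous on $[0,\infty)$, negative on $[0,p]$, and positive for large $\nu$. So it has zeros, and all of them exceed $p$. Let $\nu$ be any zero, and define $t$ and $w$ by (13).

We first show that $\theta(\nu,z,w)=\Theta(\nu,z)$. The derivative of $\tau\mapsto\theta(\nu,z,\beta-i\tau)$ is

$$\frac\sigma{\sigma^2+(\tau-s)^2}-\frac n{n^2+\tau^2}.$$

It has the sign of

$$-(n-\sigma)\tau^2+2ns\tau-ns^2+n\sigma(n-\sigma).$$

As $n-\sigma=\nu-p>0$, this quadratic is concave. Its roots are $(ns\pm\sqrt{n\sigma}\,|\nu-z|)/(\nu-p)$. Thus the function decreases, then increases up to the larger root $t$, and then decreases again. By (10), its limits at $\pm\infty$ coincide. So $t$ is its global maximizer, and Lemma 2(i) gives

$$\theta(\nu,z,w)=\Theta(\nu,z),\qquad\frac\sigma{|z+w|^2}=\frac n{|\nu+w|^2}. \tag{14}$$

Since $|\nu-z|>s$ and $\sqrt{n\sigma}\ge\beta$, (13) also implies

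$$t(\nu-p)>s(\nu+2\beta),\qquad\text{and in particular}\quad t>s. \tag{15}$$

Now keep $w$ fixed and vary the first argument, which we call $\lambda$. By (10),

$$\frac{\partial}{\partial\lambda}\theta(\lambda,z,w)=\frac{Q(\lambda)}{|\lambda+z|^2|\lambda+w|^2},\qquad Q(\lambda):=t|\lambda+z|^2-s|\lambda+w|^2 .$$

The smooth function $\Theta(\cdot,z)-\theta(\cdot,z,w)$ is nonnegative and vanishes at $\nu$. Its derivative therefore vanishes there, and $G(\nu)=0$ gives $Q(\nu)=0$. Consequently,

$$Q(\lambda)=Q(\lambda)-Q(\nu)=(\lambda-\nu)\big[(t-s)\lambda+t(\nu+2p)-s(\nu+2\beta)\big].$$

By (15), the bracket is positive for all $\lambda>0$. This proves the claims on the monotonicity and the second derivative of $\theta(\cdot,z,w)$. It follows that

$$\Theta(\lambda,z)\ge\theta(\lambda,z,w)>\theta(\nu,z,w)=\Theta(\nu,z)\qquad\text{for }\lambda\ne\nu .$$

So every zero of $G$ is the unique global minimizer of $\Theta(\cdot,z)$. There is thus only one zero, and the sign of $G$ gives the monotonicity of $\Theta(\cdot,z)$. The minimum is positive because $s>0$ implies $\chi>0$.

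For (ii), we differentiate (10) and use $Q(\nu)=0$, (14) and (15):

$$\frac{\partial\theta}{\partial p}=-\frac s{|\nu+z|^2}-\frac{t-s}{|z+w|^2}<0,\qquad\frac{\partial\theta}{\partial s}=\frac{\nu+p}{|\nu+z|^2}-\frac\sigma{|z+w|^2}=\frac{t(\nu+p)-sn}{s|\nu+w|^2}>0 .$$

□

## 3. The DPRV family with free parameters

For a $(K,\beta)$-problem we consider the following algorithm, in which the parameters of different iterations need not be related.

**Free Parameter DPRV Algorithm**

*Step 0.* Take any $x^0\in H$ and put $k:=0$.

*Step 1.* Select any $\mu_k>0$. With $a^k:=A(x^k)$, compute $(y^k,b^k)\in\operatorname{graph}B$ from (2).

*Step 2.* Select any $\gamma_k\in\mathbb R$ and compute $(x^{k+1},a^{k+1})\in\operatorname{graph}A$ from (3). Increase $k$ by one and return to Step 1.

**Remark 1.** The steps are resolvent evaluations and hence well defined. Every run of the algorithm in [6] is covered, for any choice of the sequence $\{\tau_k\}$ that limits the change of $\mu_k$ there. This includes the relaxation parameters larger than 2 discussed in [6, Remark 4].

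**Remark 2.** For $z\in\Omega$ and $\operatorname{Re}w\ge\beta$, the maps $A(x):=zx$ and $B(x):=wx$ on $\mathbb C=\mathbb R^2$ form a $(K,\beta)$-problem with $x^*=0$. We call it the *planar problem $(z,w)$*. With $\nu_k:=1/\mu_k$, equation (2) gives $y^k=(\nu_k-z)x^k/(\nu_k+w)$, and (3) becomes

$$x^{k+1}=\big(1-\gamma_k\psi(\nu_k,z,w)\big)x^k. \tag{16}$$

Since $\psi=|\psi|e^{-i\theta}$, we have for every real $\gamma$

$$|1-\gamma\psi|^2=\sin^2\theta+|\psi|^2\Big(\gamma-\operatorname{Re}\frac1\psi\Big)^2. \tag{17}$$

As in [6], we measure the error in a general problem by

$$E_\mu(x):=\|x-x^*+\mu(A(x)-A(x^*))\| .$$

The following one-step estimate is of the same kind as those in [7, 13, 14].

**Lemma 4.** *Let $(K,\beta)$ be admissible. For $\mu>0$ and $\gamma\in\mathbb R$ put $\nu:=1/\mu$ and $c:=\gamma\nu/(2n)$. In every $(K,\beta)$-problem, a step with these parameters satisfies*

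$$E_\mu(x^{k+1})\le\max_{z\in\Omega}F(\nu,c,z)\cdot E_\mu(x^k). \tag{18}$$

*No smaller factor is valid for all $(K,\beta)$-problems.*

*Proof.* Put $u:=x^k-x^*$, $v:=a^k-A(x^*)$, $y:=y^k-x^*$ and $b:=b^k+A(x^*)$. Then (2) reads $\nu y+b=\nu u-v$. As $-A(x^*)\in B(x^*)$, we have $\langle y,b\rangle\ge\beta\|y\|^2$, that is, $\langle y,\nu u-v\rangle\ge n\|y\|^2$. Equivalently,

$$\xi:=2ny-(\nu u-v)\qquad\text{satisfies}\qquad\|\xi\|\le\|\nu u-v\| .$$

Since $2n(u-y)=(\nu+2\beta)u+v-\xi$, equation (3) gives

$$\begin{aligned}\nu E_\mu(x^{k+1})&=\|\nu u+v-2nc(u-y)\|\\&\le\|\nu u+v-c((\nu+2\beta)u+v)\|+|c|\,\|\nu u-v\| .\end{aligned}$$

There is $z\in\Omega$ with $\langle u,v\rangle=\operatorname{Re}z\,\|u\|^2$ and $\|v\|=|z|\|u\|$. Then $\|\lambda_1u+\lambda_2v\|=|\lambda_1+\lambda_2z|\,\|u\|$ for all real $\lambda_1,\lambda_2$. So the right-hand side above equals $F(\nu,c,z)\,\nu E_\mu(x^k)$, which proves (18).

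By (11), $\sup_t|1-\gamma\psi(\nu,z,\beta-it)|=F(\nu,c,z)$ for each $z\in\Omega$. In view of (16), the planar problems exclude any smaller factor. □

## 4. Lower bound

For an admissible pair $(K,\beta)$ let

$$M(\nu):=\max_{z\in\Omega}\sin\Theta(\nu,z),\qquad\varrho:=\max_{z\in\Omega}\,\inf_{\nu>0}\,\sin\Theta(\nu,z). \tag{19}$$

The second maximum exists because an infimum of continuous functions is upper semicontinuous. Let $z^*$ be any point where it is attained. The convexity of $K$ now allows us to choose the operators before the parameters at no loss.

**Lemma 5.** *If $(K,\beta)$ is admissible, then*

(i) *$\min_{c\in\mathbb R}\max_{z\in\Omega}F(\nu,c,z)=M(\nu)$ for every $\nu>0$,*

(ii) *$z^*$ is not real, and $\nu^*:=\nu_{z^*}$ satisfies $M(\nu^*)=\sin\Theta(\nu^*,z^*)=\varrho\in(0,1)$,*

(iii) *$M$ decreases strictly on $(0,\nu^*]$ and increases strictly on $[\nu^*,\infty)$.*

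*Proof.* We regard functions of $z\in\Omega$ as functions of $(p,q)\in K$.

(i) For real $\lambda_1,\lambda_2$, the expression $|\lambda_1+\lambda_2z|^2=\lambda_1^2+2\lambda_1\lambda_2p+\lambda_2^2q$ is affine in $(p,q)$. Hence

$$F(\nu,c,\cdot)=\frac{\sqrt{\ell_1}+\sqrt{\ell_2}}{\sqrt{\ell_0}}$$

with affine functions $\ell_0>0$ and $\ell_1,\ell_2\ge0$ on $K$. For $\kappa\ge0$, the inequality $F\ge\kappa$ is equivalent to

$$\ell_1+\ell_2+2\sqrt{\ell_1\ell_2}-\kappa^2\ell_0\ge0 .$$

The left-hand side is concave, so $F$ is quasi-concave on $K$. It is also convex in $c$. Lemma 1 on $K\times[0,1]$ and Lemma 2(ii) show that $\min_{c\in[0,1]}\max_zF=M(\nu)$. By Lemma 2(ii), no other $c$ gives a smaller value.

(ii) For real $z=p$ we have $\sin\Theta=|\nu-p|/(\nu+2\beta+p)$. This function of $\nu$ decreases strictly for $\nu\le p$, increases strictly for $\nu\ge p$, and has infimum 0. For nonreal $z$, the infimum lies in $(0,1)$ by Lemmas 2 and 3. As $\Omega\not\subset\mathbb R$, the point $z^*$ is not real and $\varrho=\sin\Theta(\nu^*,z^*)\in(0,1)$.

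We have just seen that $\sin\Theta$ is quasi-convex in $\nu$ for real $z$, and Lemma 3 shows the same for nonreal $z$. It is quasi-concave on $K$, being the minimum over $c$ of the quasi-concave functions $F$. Lemma 1 therefore gives $\inf_\nu M(\nu)=\varrho$. Choose $\nu_j$ with $M(\nu_j)\to\varrho$. Since

$$\varrho\le\sin\Theta(\nu_j,z^*)\le M(\nu_j),$$

Lemma 3(i) forces $\nu_j\to\nu^*$. By continuity, $M(\nu^*)=\varrho$.

(iii) Let $\nu_1<\nu_2<\nu_3$, and let $z$ attain $M(\nu_2)$. The strict monotonicity properties of $\Theta(\cdot,z)$ give

$$M(\nu_2)<\max\{\sin\Theta(\nu_1,z),\sin\Theta(\nu_3,z)\}\le\max\{M(\nu_1),M(\nu_3)\}.$$

Since $\nu^*$ minimizes $M$, the assertion follows. □

**Theorem 1.** *Let $(K,\beta)$ be admissible, and let $\varrho$, $z^*$ and $\nu^*$ be as above. Put*

$$w^*:=w_{z^*},\qquad\mu^*:=\frac1{\nu^*},\qquad\gamma^*:=\operatorname{Re}\frac1{\psi(\nu^*,z^*,w^*)} .$$

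*Then the Free Parameter DPRV Algorithm has the following properties.*

(a) *On the planar problem $(z^*,w^*)$, for every starting point and all parameters $\mu_k>0$, $\gamma_k\in\mathbb R$,*

$$\|x^{k+1}-x^*\|\ge\varrho\,\|x^k-x^*\|\qquad\text{for all }k. \tag{20}$$

(b) *On every $(K,\beta)$-problem in every real Hilbert space, the choice $\mu_k=\mu^*$, $\gamma_k=\gamma^*$ gives $E_{\mu^*}(x^{k+1})\le\varrho E_{\mu^*}(x^k)$. With $L:=\max_{z\in\Omega}|z|$, it follows that*

$$\|x^k-x^*\|\le(1+\mu^*L)\,\varrho^k\,\|x^0-x^*\|\qquad\text{for all }k. \tag{21}$$

*Moreover, $\gamma^*\in(0,2)$ if $\beta>0$, and $\gamma^*=2$ if $\beta=0$.*

(c) *On the problem in (a) with $x^0\ne x^*$, the estimate $\|x^k-x^*\|=O(\varrho^k)$ holds if and only if*

$$\sum_{k=0}^\infty\big((\mu_k-\mu^*)^2+(\gamma_k-\gamma^*)^2\big)<\infty .$$

*In particular, $(\mu^*,\gamma^*)$ is the only constant pair that achieves the rate $\varrho$ on the whole class.*

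*Proof.* Write $\psi(\nu)$ and $\theta(\nu)$ for the values at $(\nu,z^*,w^*)$, and put $\Gamma(\nu):=\operatorname{Re}(1/\psi(\nu))$.

(a) Lemmas 2(i), 3(i) and 5(ii) give

$$\arcsin\varrho=\theta(\nu^*)\le\theta(\nu)<\pi/2\qquad\text{for all }\nu>0 .$$

So (20) follows from (16) and (17).

(b) By Lemma 5, there is $c^*$ with $\max_zF(\nu^*,c^*,z)=\varrho$. Lemma 4 gives the asserted contraction of $E_{\mu^*}$ for the relaxation parameter $\hat\gamma:=2(\nu^*+\beta)c^*/\nu^*$. Applied to the planar problem $(z^*,w^*)$, it says that $|1-\hat\gamma\psi(\nu^*)|\le\varrho=\sin\theta(\nu^*)$. By (17), this is possible only for $\hat\gamma=\gamma^*$.

The map $A$ is monotone and $L$-Lipschitz, so

$$\|x-x^*\|\le E_{\mu^*}(x)\le(1+\mu^*L)\|x-x^*\| .$$

This proves (21). Since $F(\nu^*,c^*,z^*)\le\sin\Theta(\nu^*,z^*)$, the number $c^*$ is the minimizer $\hat c$ of Lemma 2(ii) at $(\nu^*,z^*)$. As $\nu^*>\operatorname{Re}z^*$, Lemma 2(iii) gives the range of $\gamma^*$.

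(c) By (16) and (17),

$$\frac{\|x^k\|^2}{\varrho^{2k}}=\|x^0\|^2\prod_{j<k}\Big(1+\frac{\delta_j+\varepsilon_j}{\varrho^2}\Big),$$

where

$$\delta_j:=\sin^2\theta(\nu_j)-\varrho^2\ge0,\qquad\varepsilon_j:=|\psi(\nu_j)|^2(\gamma_j-\Gamma(\nu_j))^2 .$$

The products are bounded if and only if $\{\delta_j\}$ and $\{\varepsilon_j\}$ are summable. By Lemma 3(i), $\sin^2\theta(\nu)-\varrho^2$ lies between two positive multiples of $(\nu-\nu^*)^2$ in a neighborhood of $\nu^*$, and it is bounded away from zero outside this neighborhood. So $\{\delta_j\}$ is summable if and only if $\{\nu_j-\nu^*\}$, or equivalently $\{\mu_j-\mu^*\}$, is square summable.

In that case $|\psi(\nu_j)|$ has a positive limit, and $\{\Gamma(\nu_j)-\gamma^*\}$ is square summable because $\Gamma$ is smooth. Then $\{\varepsilon_j\}$ is summable if and only if $\{\gamma_j-\gamma^*\}$ is square summable. □

**Remark 3.** By Lemmas 4 and 5, the tight contraction factor for a fixed $\mu$ and the best $\gamma$ is $M(1/\mu)$. It decreases strictly up to $\mu^*$ and increases strictly afterwards. Such unimodality was observed numerically in [14, Section 5], in a setting with up to three operators. Lemma 5 proves it for the present classes.

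**Remark 4.** The rate and the optimal parameters do not depend on the order of the operators. Suppose that $B$ is of type $K$ and that $A$ is maximal monotone and $\beta$-monotone, with $a^{k+1}$ taken from (3). Parts (a) and (c) carry over because $\psi$ is symmetric in $z$ and $w$.

For the contraction in (b), define $u,v,y,b$ as in Lemma 4, with $a^*:=-B(x^*)$ in place of $A(x^*)$. Embed their span isometrically in $\mathbb C^2$ so that $b=zy$ with $z\in\Omega$. Put $e:=\nu u+v$ and $\xi:=2nu-e$. The $\beta$-monotonicity of $A$ gives $\|\xi\|\le\|e\|$, and (2) gives $y=(2\nu u-e)/(\nu+z)$. Hence

$$e-2nc(u-y)=(1-cP)e-c\,\frac{z-\nu}{\nu+z}\,\xi .$$

The norm of this vector is at most $F(\nu,c,z)\|e\|$. So (18) holds for the error $\|x^k-x^*+\mu(a^k-a^*)\|$, which dominates $\|x^k-x^*\|$.

## 5. Optimal convergence rates

We now evaluate $\varrho$, $\mu^*$ and $\gamma^*$ for the classes in (5). The functions $\Theta$ and $\psi$ do not change if $\nu,z,w,\beta$ are multiplied by the same positive number, so we may normalize the moduli. We will also use that, by Lemmas 2, 3 and 5,

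$$\theta(\nu^*,z,w)\le\Theta(\nu^*,z)\le\theta(\nu^*,z^*,w^*)=\arcsin\varrho\qquad\text{for }z\in\Omega,\ \operatorname{Re}w\ge\beta. \tag{22}$$

The first result treats the assumptions of [6, Theorem 2].

**Theorem 2.** *Let $K=K_{\alpha,L}$ with $0\le\alpha<L$, and let $\beta\ge0$ with $\alpha+\beta>0$. Then $z^*=\alpha+i\sqrt{L^2-\alpha^2}$. Thus $1/\mu^*$ is the positive zero of (12) for this point, and $\varrho=\sin\Theta(1/\mu^*,z^*)$. In particular:*

(a) *If $\alpha=0$, then $\mu^*$, $\gamma^*$ and $\varrho$ are given by (4). The lower bound (20) holds for*

$$A=\begin{pmatrix}0&-L\\L&0\end{pmatrix},\qquad B=\begin{pmatrix}\beta&t\\-t&\beta\end{pmatrix},\qquad t=L+\sqrt{2\beta L}+\beta .$$

(b) *If $\beta=0$, then $\mu^*=1/L$, $\gamma^*=2$ and $\varrho^2=(L-\alpha)/(L+\alpha)$.*

*Proof.* The set $\Omega=\{z\mid\operatorname{Re}z\ge\alpha,\ \operatorname{Im}z\ge0,\ |z|\le L\}$ is convex. Its point $z_0:=\alpha+i\sqrt{L^2-\alpha^2}$ has both the least real part and the greatest imaginary part. If $z^*\ne z_0$, then Lemma 3(ii) shows that $\theta(\nu^*,\cdot,w^*)$ has a positive derivative at $z^*$ in the direction $z_0-z^*$. This contradicts (22), so $z^*=z_0$.

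(a) Let $L=1$, $\eta:=\sqrt{2\beta}$ and $\nu:=1+\eta$. Then $z^*=i$ and

$$\sigma=\beta=\frac{\eta^2}2,\qquad n=\frac{\nu^2+1}2,\qquad|\nu\pm i|^2=2n,\qquad n^2-\sigma^2-1=2\eta n .$$

Both terms in (12) equal $2\sqrt2\,\eta^2n^2$, so $\nu^*=\nu$. Formula (13) gives $t=(n+\eta n)/\nu=n$. Therefore

$$\nu+w^*=n(1-i),\qquad z^*+w^*=\frac\eta2(1-i)(\nu-i),\qquad\frac1{\psi(\nu,z^*,w^*)}=\frac{(\nu+i)^2}{\nu\eta}.$$

The real part of the last number is $\gamma^*=1+1/\nu$. The sine of its argument is $\varrho=2\nu/(\nu^2+1)=\nu/(\nu+\beta)$. This is (4).

(b) For $\beta=0$, the zero of (12) is $\nu=|z^*|=L$. Then $\varrho^2=|L-z^*|^2/|L+z^*|^2=(L-\alpha)/(L+\alpha)$. □

**Remark 5.** The case $L=2$, $\beta=1$ of (a) is easy to verify by hand. Here $z^*=2i$, $w^*=1-5i$, and

$$\tan\theta(\nu,z^*,w^*)=\frac{3\nu^2+32}{\nu^2+10\nu+4}=\frac43+\frac{5(\nu-4)^2}{3(\nu^2+10\nu+4)} .$$

By (17), every step multiplies the error by at least $4/5$, with equality only for $\mu=1/4$ and $\gamma=3/2$.

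In general, the two matrices in (a) commute and $\|B\|\le L+\sqrt{2\beta L}+2\beta$. Adding linearity, commutativity and this Lipschitz bound on $B$ to the assumptions thus does not improve the rate.

**Remark 6.** Theorem 2 shows how far [6, Theorem 2] can be sharpened. That estimate bounds the squared error by a product of factors $(1+\tau_k)^2-q_k$. For $\alpha=0$ one has

$$q_k=\frac{\gamma_k\min\{2-\gamma_k,\,2\mu_k\beta\}}{2(1+\mu_kL)^2}\le\min\Big\{\frac12,\frac\beta{2L}\Big\},$$

and the best choice gives $q_k\sim\beta/(2L)$ as $\beta/L\to0$. By (4), $1-\varrho^2\sim2\beta/L$. So the guaranteed number of iterations per digit of accuracy can asymptotically be divided by four, and by no larger number, whatever parameter rule is used. As $\beta/L\to\infty$, the optimal rate is $\varrho\sim\sqrt{2L/\beta}$.

For constant parameters, the values in (b) are due to Giselsson [7]. Theorem 1 adds that variable parameters cannot improve them, even in the plane.

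We turn to cocoercive maps.

**Theorem 3.** *Let $K=K_L$ with $L>0$, and let $\beta>0$. Put $r:=\sqrt{\beta/L}$ and $T:=1+2r+\sqrt{r^4+4r^2+4r}$. Then*

$$\mu^*=\frac1{\sqrt{\beta L}},\qquad\gamma^*=1+\frac{2(1+r)}{(1+r)^2+T},\qquad\varrho^2=1-\frac{r(1+r^2+T)\,(\gamma^*)^2}{(1+r)\big((1+r)^2+T\big)} .$$

*The planar problem in Theorem 1 is given by $w^*=\beta-i\sqrt{\beta LT}$ and $z^*=\beta L/w^*$.*

*Proof.* Let $\beta L=1$, so that $\beta=r=1/L$. The nonzero points of $\Omega$ and their conjugates are the numbers $1/\zeta$ with $\operatorname{Re}\zeta\ge r$. We have

$$\psi(\nu,1/\zeta,w)=\frac{\nu(1+\zeta w)}{(1+\nu\zeta)(\nu+w)}. \tag{23}$$

Conjugating both $\zeta$ and $w$ conjugates (23). By Lemma 2(i) and the continuity of $\Theta$ at $z=0$, it follows that $\arcsin M(\nu)$ is the supremum of $|\arg\psi|$ over $\operatorname{Re}\zeta\ge r$ and $\operatorname{Re}w\ge r$. The expression (23) is unchanged if $(\nu,\zeta,w)$ is replaced by $(1/\nu,w,\zeta)$. Hence $M(\nu)=M(1/\nu)$, and Lemma 5(iii) gives $\nu^*=1$.

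By (22) and Lemma 3(ii), the imaginary part of $z^*$ cannot be increased within $\Omega$. So $z^*$ lies on the semicircle bounding $\Omega$, and

$$\zeta:=1/z^*=r-it',\qquad w:=w^*=r-it\qquad\text{with }t,t'>0 .$$

The second relation in (14), which expresses $\partial\theta/\partial t=0$, says that $\operatorname{Re}\frac{\zeta}{1+\zeta w}=\operatorname{Re}\frac1{1+w}$. Written out, it is

$$\frac{r(1+|\zeta|^2)}{|1+\zeta w|^2}=\frac{1+r}{|1+w|^2}. \tag{24}$$

For $\nu=1$, (23) is symmetric in $\zeta$ and $w$. The exchanged pair therefore also attains the maximum in (22), and so it also satisfies (24). Thus

$$(1+|\zeta|^2)\,|1+w|^2=(1+|w|^2)\,|1+\zeta|^2 .$$

Since $|1+w|^2=1+|w|^2+2r$, and likewise for $\zeta$, we obtain $|\zeta|=|w|$ and hence $\zeta=w$.

Now $|1+w^2|^2=(1+r^2+t^2)^2-4t^2$, and (24) reduces to

$$t^4-2(1+2r)t^2+1-r^4=0,\qquad\text{that is,}\qquad t^2=1+2r\pm\sqrt{r^4+4r^2+4r}.$$

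For $r>1$ the smaller root is negative. For $r\le1$ it is at most $1-r^2$, because $r^4+4r^2+4r\ge(2r+r^2)^2$. On the other hand, Lemma 3 gives $t>\operatorname{Im}z^*=t/|w|^2$, so that $t^2>1-r^2$. Hence $t^2=T$.

Finally, $1/\psi=1+2w/(1+w^2)$, and (24) yields

$$\gamma^*=1+\frac{2(1+r)}{|1+w|^2},\qquad|\psi|^2=\frac{|1+w^2|^2}{|1+w|^4}=\frac{r(1+|w|^2)}{(1+r)|1+w|^2}.$$

The formula for $\varrho$ follows from $1-\varrho^2=\cos^2\theta=(\gamma^*)^2|\psi|^2$. □

**Remark 7.** As $r\to0$ we have $T\to1$, $\gamma^*\to2$ and $\varrho=1-2r+o(r)$. The rate $1/(1+r)$ of [7, Theorem 5.6], which serves as the Douglas–Rachford benchmark in [3, 4], belongs to the same $\mu$ and to $\gamma=(2+r)/(1+r)$. The optimal relaxation thus asymptotically halves the guaranteed number of iterations. That other constant values of $\gamma$ can do better is implicit in [14, Theorem 4.1]. Theorems 1 and 3 give the optimum over all parameter sequences.

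**Remark 8.** If $\beta>0$, one may apply the algorithm to $A+\beta I$ and $B-\beta I$ instead. This device and related ones are studied in [3, 5]. For every admissible pair with $\beta>0$, Theorem 1 implies that this single change, with the best constant parameters, has a strictly better worst-case rate than every parameter rule for the original splitting.

Indeed, the new splitting belongs to an admissible pair with the set $\Omega+\beta$ and modulus 0. Let $\varrho'$ be its rate and let $z+\beta$ be a maximizer in (19) for it. Then $z$ is not real. The new angle (7) at $(\nu+\beta,z+\beta)$ equals the old angle $\chi$ at $(\nu,z)$. Taking $\nu=\nu_z$ and noting that $\varphi>0$, we get

$$\varrho'\le\sin\chi<\sin(\varphi+\chi)\le\varrho .$$

## References

[1] F. Atenas, H.H. Bauschke, M.N. Dao, M.K. Tam, Relocated fixed-point iterations with applications to variable stepsize resolvent splitting, arXiv:2507.07428.

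[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[3] L. Briceño-Arias, F. Roldán, Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting, arXiv:2601.12190.

[4] L. Briceño-Arias, F. Roldán, A. Taylor, Douglas–Rachford algorithm with relaxed resolvents: convergence and tight linear rates, arXiv:2611.21377.

[5] M.N. Dao, H.M. Phan, Adaptive Douglas–Rachford splitting algorithm for the sum of two operators, SIAM J. Optim. 29 (2019) 2697–2724.

[6] Y. Dong, A. Fischer, A family of operator splitting methods revisited, Nonlinear Anal. 72 (2010) 4307–4315.

[7] P. Giselsson, Tight global linear convergence rate bounds for Douglas–Rachford splitting, J. Fixed Point Theory Appl. 19 (2017) 2241–2270.

[8] B.S. He, L.Z. Liao, S.L. Wang, Self-adaptive operator splitting methods for monotone variational inequalities, Numer. Math. 94 (2003) 715–737.

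[9] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[10] D.A. Lorenz, Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence, Comput. Optim. Appl. 74 (2019) 67–92.

[11] W.M. Moursi, L. Vandenberghe, Douglas–Rachford splitting for the sum of a Lipschitz continuous and a strongly monotone operator, J. Optim. Theory Appl. 183 (2019) 179–198.

[12] R. Pates, The scaled relative graph of a linear operator, arXiv:2106.05650.

[13] E.K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, Math. Program. 194 (2022) 569–619.

[14] E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020) 2251–2271.

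[15] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[16] R.S. Varga, Matrix Iterative Analysis, Prentice-Hall, Englewood Cliffs, NJ, 1962.
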